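# Collapsibility and Neural Codes Below Oriented Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a convex neural code, the link of every missing codeword is collapsible. Kunin, Lienkaemper, and Rosen asked whether the same holds for oriented matroids, noting that a failure would give a new signature of non-representability. We show that the answer is yes for the code of an oriented matroid, whose links are even non-evasive, but no for the minors of such codes. Our main result is a code below an oriented matroid of rank 10 with a missing codeword whose link has no collapsible triangulation. We prove that this cannot happen below a Euclidean oriented matroid. The homeomorphism type of a single link therefore certifies that every oriented matroid above our code is non-Euclidean, and hence non-representable. Finally, we show that the dunce hat never occurs as such a link.

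## 1. Introduction

A neural code $\mathscr C\subseteq 2^{[n]}$ is *convex* if it records the regions cut out by $n$ convex open sets. The basic tests for convexity are local. Let $\Delta(\mathscr C)$ be the simplicial complex generated by $\mathscr C$, and call a face $\sigma\in\Delta(\mathscr C)\setminus\mathscr C$ a *missing codeword*. In a convex code, the link of a missing codeword is contractible. Chen, Frick, and Shiu used Wegner's sweeping method [Weg] to show that it is collapsible [CFS, Theorem 5.10]. They call codes with this property *locally great*. Jeffs and Novik found further restrictions on these links [JN].

Kunin, Lienkaemper, and Rosen [KLR] attach a code $\mathsf L^+\mathcal M$ to each oriented matroid $\mathcal M$, and study the codes below it in Jeffs' minor order [Jef]. They sort non-convex codes into two kinds: those below no oriented matroid, and those below only non-representable ones. A non-contractible link always gives a code of the first kind, by work of Edelman, Reiner, and Welker [ERW]. The examples of the second kind in [KLR] come from non-stretchable pseudoline arrangements.

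This leaves the role of collapsibility open. In [KLR, Section 6.3], the authors ask whether links of missing codewords of $\mathsf L^+\mathcal M$ are collapsible, in search of a new signature of non-representability. For representable $\mathcal M$ this follows from [CFS]; see [IKR] for related results. We first answer the question as posed.

**Theorem 1.** *For every oriented matroid $\mathcal M$, the link of each missing codeword of $\mathsf L^+\mathcal M$ is non-evasive, and thus collapsible.*

Here the receptive fields are half-spaces. The two kinds of non-convexity concern minors of $\mathsf L^+\mathcal M$, whose receptive fields are intersections of half-spaces. For these, collapsibility persists in the Euclidean oriented matroids of Edmonds, Fukuda, and Mandel. This class includes all representable oriented matroids and all those of rank at most three.

**Theorem 2.** *Every code below a Euclidean oriented matroid is locally great.*

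In particular, collapsibility cannot detect the rank three examples of [KLR], even after passing to minors. Our main theorem shows that the signature sought in [KLR] nevertheless exists for minors.

**Theorem 3.** *There are an oriented matroid $\mathcal M$ of rank $10$, a code $\mathscr C\le\mathsf L^+\mathcal M$, and a missing codeword of $\mathscr C$ whose link is not homeomorphic to any collapsible complex.*

Thus $\mathscr C$ is a non-convex code of the second kind, and the topology of one link shows that no oriented matroid above it is representable. Theorems 1 and 3 also show that locally great codes do not form a down-set in the minor order, in contrast to codes with contractible links [KLR, Corollary 3.2].

Two earlier kinds of examples are related. Tancer showed that nerves of good covers in $\mathbb R^d$ need not be $d$-collapsible [Tan]. Oriented matroids lacking the simplicial cells that a sweep would produce were found by Richter-Gebert [RG]; see also [KM, GK]. Neither gives a non-collapsible nerve for a convex cover of a convex set. Nor can the best known non-collapsible complex be used.

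**Theorem 4.** *In a code below an oriented matroid, the link of a missing codeword is either a simplex or a union of two proper contractible subcomplexes with contractible intersection. In particular, it is never a triangulation of the dunce hat.*

Section 2 collects background. We prove Theorems 1 and 2 in Section 3, Theorem 3 in Section 4, and Theorem 4 in Section 5. Section 6 lists open questions.

## 2. Background

### 2.1. Oriented matroids

We follow [BLSWZ] and identify sign vectors with signed sets. Let $\mathcal M$ have ground set $E$ and covectors $\mathcal L$. A *convex set* of $\mathcal M$ is the empty set or a set
$$\mathcal X(A)=\{Y\in\mathcal L\mid A\subseteq Y\},$$
where $A$ is a signed set. If $\mathcal X(A)$ is nonempty, its *closure* consists of the covectors $Y$ with $\operatorname{sep}(Y,A)=\varnothing$.

A *convex cover* is a finite family of convex sets $U_i$ whose union $\mathcal X$ is a nonempty convex set. We write $U_\tau=\bigcap_{i\in\tau}U_i$ and $U_\varnothing=\mathcal X$. The *nerve* is $\{\tau\mid U_\tau\neq\varnothing\}$.

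Fix a non-loop $g\in E$. A *vertex* is a cocircuit $v$ with $v_g=+$. A *direction* is a covector $Z$ with $Z_g=0$, that is, a covector of $\mathcal M/g$. A cocircuit $Z$ with $Z_g=0$ is an *edge direction at $v$* if $v\circ Z$ is a one-dimensional cell. The other endpoint of this cell is either $Z$ or a vertex $v'$. In the second case we have an *edge from $v$ to $v'$ with direction $Z$*.

We call $\mathcal M$ *Euclidean* if, for all $g$ and $e$, there is no closed edge path whose directions satisfy $Z_e\in\{0,+\}$ with at least one $+$ [BLSWZ, Section 10.5]. Contractions of Euclidean oriented matroids are Euclidean.

### 2.2. Codes and collapsibility

The code of $\mathcal M$ is $\mathsf L^+\mathcal M=\{Y^+\mid Y\in\mathcal L\}$. A *trunk* of a code is the empty set or the set of codewords containing a given set. Trunks $T_1,\dots,T_m$ define a *morphism* $c\mapsto\{i\mid c\in T_i\}$. We write $\mathscr C\le\mathscr D$, and call $\mathscr C$ a *minor* of $\mathscr D$, if $\mathscr C$ arises from $\mathscr D$ by repeatedly taking trunks and images of morphisms. A code is *below* $\mathcal M$ if it is a minor of $\mathsf L^+\mathcal M$.

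A face of a complex is *free* if it is not a facet and lies in exactly one facet. A *collapse* deletes all faces containing a free face. A complex is *collapsible* if collapses reduce it to a vertex. It is *non-evasive* if it is a vertex, or has a vertex whose link and deletion are non-evasive. Nonempty simplices are non-evasive, and non-evasive complexes are collapsible.

We use two facts from discrete Morse theory [Koz, Chapter 11]. A complex is collapsible if its faces, including $\varnothing$, have a perfect acyclic matching. Acyclic matchings on the fibers of a monotone map combine to an acyclic matching.

### 2.3. Links as nerves

**Lemma 2.1.** *The link of a missing codeword in a code below $\mathcal M$ is the nerve of a convex cover in $\mathcal M$. Conversely, every such nerve is the link of a missing codeword in a code below an oriented matroid of the same rank.*

*Proof.* The sets $\mathcal X(\{e\})$ realize $\mathsf L^+\mathcal M$, and convex sets are closed under intersection. So every minor of $\mathsf L^+\mathcal M$ is realized by convex sets $U_i$ inside a convex set [KLR, Proposition 3.1]. If $\sigma$ is missing, the sets $U_\sigma\cap U_i$ with $i\notin\sigma$ cover $U_\sigma$, and their nerve is the link of $\sigma$.

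Conversely, let $U_1,\dots,U_n$ be a convex cover of $\mathcal X$. Add an antiparallel copy of each element of $\mathcal M$, so that convex sets become trunks. Apply the morphism that assigns $\mathcal X$ to neuron $0$ and $U_i$ to neuron $i$. In its image, $\{0\}$ is a missing codeword whose link is the nerve. ∎

Links of missing codewords below oriented matroids are contractible [KLR, Proposition 3.3]. Hence so are all nerves of convex covers.

## 3. Collapsible links

### 3.1. Codes of oriented matroids

*Proof of Theorem 1.* Let $\sigma,S\subseteq E$ be disjoint with $\mathcal X(\sigma)\ne\varnothing$. Say that $S$ *covers* $\sigma$ if each $Y\in\mathcal X(\sigma)$ is positive somewhere on $S$. In this case we show, by induction on $|S|$, that
$$N(\sigma,S)=\{\tau\subseteq S\mid \mathcal X(\sigma\cup\tau)\ne\varnothing\}$$
is non-evasive. The theorem is the case $S=E\setminus\sigma$. If $\mathcal X(\sigma\cup S)\neq\varnothing$, then $N(\sigma,S)$ is a nonempty simplex, so assume otherwise.

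We claim that $S\setminus e$ covers $\sigma$ for some $e\in S$. By orthogonality, it suffices to find a vector $Z$ with $\varnothing\ne Z^+\subseteq\sigma$ and $Z^-\subsetneq S$.

No covector is positive on $\sigma$ and nonpositive on $S$. The Farkas lemma [BLSWZ, Section 3.4] therefore gives a circuit $C$ with $\varnothing\ne C^+\subseteq\sigma$ and $C^-\subseteq S$. We may assume $C^-=S$. The same lemma gives a positive circuit $C'\subseteq\sigma\cup S$, which meets $S$ because $\mathcal X(\sigma)\ne\varnothing$.

Start with $Z=C'\circ C$. While there is some $e\in Z^+\cap S$, replace $Z$ by a vector obtained by eliminating $e$ between $Z$ and $C$. This shrinks $Z^+\cap S$ and leaves $Z$ unchanged outside $S$. The final vector is nonpositive on $S$ and vanishes at the last element eliminated. This proves the claim.

If $e$ is not a vertex of $N(\sigma,S)$, then $N(\sigma,S)=N(\sigma,S\setminus e)$. Otherwise its deletion is $N(\sigma,S\setminus e)$ and its link is $N(\sigma\cup e,S\setminus e)$. In both cases we are done by induction. ∎

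### 3.2. Codes below Euclidean oriented matroids

We adapt the sweep of [Weg, CFS], using a lexicographic objective so that no extension of $\mathcal M$ is needed. Order $E$ linearly. Given any sign vector $s$, call a covector *$s$-good* if it is nonzero and agrees with $s$ on the first element of its support.

**Proposition 3.1.** *Let $N$ be the nerve of a convex cover in a Euclidean oriented matroid. Let $\mathcal T$ be the set of $\tau\in N$ such that the closure of $U_\tau$ contains no $s$-good covector. Then $\mathcal T$ has a perfect acyclic matching.*

*Proof.* We induct on rank. Discard the empty members of the cover. Write $U_\varnothing=\mathcal X(A)$ and $U_i=\mathcal X(A_i)$ with $A\subseteq A_i$. If $A=\varnothing$, as happens in rank zero, some $U_i$ contains the zero covector. Then $U_i=\mathcal L$, and we match faces by adding or removing $i$.

Otherwise, after reorienting, fix $g\in A^+$. For each vertex $v$ put $s^v=s\circ(-v)$.

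*Ordering the vertices.* Call an edge leaving $v$ *improving* if its direction is $s^v$-good. Suppose that improving edges form a cycle. Let $e$ be the first element on which one of their directions is nonzero. Each edge $v\to v'$ of the cycle has $Z_e\in\{0,s^v_e\}$.

If $s_e=0$, then $v'_e\in\{v_e,0\}$, since $v'$ conforms to $v\circ Z$. Thus $v_e$ is constant on the cycle. So $s^v_e$ is constant on the cycle whether or not $s_e=0$, and the cycle or its reverse contradicts the Euclidean property. We can therefore order the vertices so that improving edges go forward.

*Local covers.* Let $v$ be a vertex in the closure of $U_\varnothing$, with zero set $F$. Restrict to $F$ the signed set $A$ and those $A_i$ with $\operatorname{sep}(v,A_i)=\varnothing$. The resulting convex sets of $\mathcal M/g$ are
$$U^v_\tau=\{Z\mid v\circ Z\in U_\tau\},$$
and they form a convex cover. Its nerve consists of the $\tau\in N$ with $v$ in the closure of $U_\tau$. Indeed, for $Y\in U_\tau$, eliminating $g$ between $Y$ and $-v$ gives a direction that agrees with $Y$ on $F$.

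Let $\mathcal T_v$ be the family associated with this cover and the sign vector $s^v$. By induction it has a perfect acyclic matching.

**Claim 1:** *The families $\mathcal T_v$ are disjoint.*

Suppose $\tau\in\mathcal T_v\cap\mathcal T_{v'}$ with $v\ne v'$. Eliminate $g$ between $v'$ and $-v$ to get a direction $Z\ne0$. Then $Z$ is in the closure of $U^v_\tau$, and $-Z$ is in the closure of $U^{v'}_\tau$. The first nonzero entry $Z_e$ equals $v'_e$ or $-v_e$. Whether or not $s_e=0$, it follows that $Z$ is $s^v$-good or $-Z$ is $s^{v'}$-good, a contradiction.

**Claim 2:** *If $v$ is not $s$-good, then $\mathcal T_v\subseteq\mathcal T$.*

Suppose $\tau\in\mathcal T_v$ and the closure of $U_\tau$ contains an $s$-good covector $Y$. If $Y_g=0$, then $Y$ is an $s^v$-good direction in the closure of $U_\tau^v$, which is impossible. Otherwise eliminate $g$ between $Y$ and $-v$ to get a direction $Z$ in that closure.

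Let $e$ be the first element where $Y$ or $v$ is nonzero. If $Y_e\ne0$, then $Y_e=s_e\ne v_e$, so $Z_e=s_e$. If $Y_e=0$, then $Z_e=-v_e=s^v_e$. Either way $Z$ is $s^v$-good, a contradiction.

**Claim 3:** *If $\tau\in\mathcal T$ and $v$ is the last vertex in the closure of $U_\tau$, then $\tau\in\mathcal T_v$.*

Let $Z\ne0$ lie in the closure of $U^v_\tau$. The set $F$ spans $\mathcal M/g$. The cocircuits of $(\mathcal M/g)|_F$ that conform to $Z|_F$ are restrictions of edge directions $Z^1,\dots,Z^m$ at $v$. Each cell $v\circ Z^k$ lies in the closure of $U_\tau$.

No $Z^k$ is $s^v$-good. If one were, its cell could not end at another vertex, since $v$ is last. So it would end at $Z^k$. Then $Z^k$ would lie in the closure of $U_\tau$ and have no sign opposite to $v$, making it $s$-good.

Let $e$ be the first element on which some $Z^k$ is nonzero. The nonzero signs $Z^k_e$ all agree: they equal $Z_e$ if $e\in F$, and $-s^v_e$ otherwise. A pseudohyperplane cuts a cell only if it separates two of its cocircuits. Hence $Z$ agrees with $Z^1\circ\dots\circ Z^m$ up to and including $e$, so $Z$ is not $s^v$-good. This proves the claim.

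Now send each $\tau\in\mathcal T$ to the last vertex in the closure of $U_\tau$. This map reverses order. By the three claims, each nonempty fiber is one of the families $\mathcal T_v$. Their matchings combine to the required one. ∎

*Proof of Theorem 2.* Take $s=0$ in Proposition 3.1, so that $\mathcal T=N$, and apply Lemma 2.1. ∎

## 4. A non-collapsible link below an oriented matroid

We will find a nerve with a subcomplex that no collapse can touch.

**Lemma 4.1.** *Let $K$ be a nonempty pure three-dimensional subcomplex of $\Delta$ whose tetrahedra are facets of $\Delta$. Suppose each triangle of $K$ lies in at least two tetrahedra of $K$. Then no triangulation of $|\Delta|$ is collapsible.*

*Proof.* No face of $K$ is free while $K$ is present, so $\Delta$ is not collapsible. We show that the hypotheses pass to any other triangulation $\Delta'$ of $|\Delta|$.

Let $O$ be an open subset of $|\Delta|$, or of $|K|$, that meets $|K|$ and is a connected 3-manifold, possibly with boundary. By local homology, each triangle of $K$ meeting $O$ lies in exactly two tetrahedra of $K$. So the tetrahedra of $K$ define a nonzero class in the third locally finite homology group of $O$ over $\mathbb F_2$. Therefore $O$ has no boundary, the class is its fundamental class, and $O\subseteq|K|$.

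An open facet of $\Delta'$ that meets $|K|$ is three-dimensional by invariance of domain, and so lies in $|K|$. Since open facets are dense, $|K|$ is a union of three-dimensional facets of $\Delta'$. A triangle lying in only one of them would give an open subset of $|K|$ homeomorphic to a closed half-space, which we have excluded. ∎

The construction places three copies of a small configuration at the corners of a triangle. Each copy blocks a free face of the previous copy, provided it is much smaller than that copy. No real arrangement meets all three size requirements, but three real arrangements can be patched into an oriented matroid that does. Reflections then remove the remaining free faces.

The cyclic placement is modeled on the non-Euclidean example of Edmonds, Fukuda, and Mandel [BLSWZ, Chapter 10]. The blocking pattern is suggested by Bing's house and by the complexes with one free face in [ABL]. The last step is a finite form of Davis's reflection trick [Dav].

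### 4.1. Patching arrangements

An *arrangement* in $\mathbb R^D$ is a finite family $(h_e)_{e\in E}$ of affine functions. Together with the constant function $1$, indexed by $g$, it defines an oriented matroid on $E\cup g$. The covectors positive on $g$ are the sign vectors of points of $\mathbb R^D$. The arrangement is *generic* if any $D$ of its linear parts, and any $D+1$ of its functions, are linearly independent.

Let $\mathcal A_0,\mathcal A_1,\mathcal A_2$ be generic arrangements indexed by $E$, with the same linear parts. A $(D+1)$-subset of $E$ is *disputed* if the determinant of its functions does not have the same sign in all three. A *patchwork* is such a triple together with subsets of $E$ called *patches*, each assigned to one of the three arrangements, such that:

**(P)** Every disputed set lies in some patch, and has at most $D-1$ elements in every other patch.

**Lemma 4.2.** *For every patchwork there is an oriented matroid $\mathcal M$ of rank $D+1$ on $E\cup g$ with the following property. For each patch $E'$ and each $e\in E$, the restriction of $\mathcal M$ to $E'\cup\{e,g\}$ is realized by the arrangement assigned to $E'$.*

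*Proof.* Let $\mathcal N$ be the uniform oriented matroid of the linear parts $\ell_e$. Its circuits come from relations $\sum_{e\in B}\mu_e\ell_e=0$ with $|B|=D+1$. In each arrangement, $\sum\mu_eh_e$ is a constant, equal to a fixed nonzero multiple of the determinant of $B$. Assign to the circuit the negative of the sign of this constant. If $B$ is disputed, use the arrangement of the patch containing $B$.

Two disputed sets inside a $(D+2)$-set share at least $D$ elements, so by (P) they lie in the same patch. Thus on each $(D+2)$-set, our assignment agrees with a single real arrangement.

By a theorem of Las Vergnas, an antisymmetric signature on cocircuits defines a single-element extension if it does so on every rank two contraction [BLSWZ, Theorem 7.1.8]. The cocircuits of $\mathcal N^*$ are the circuits of $\mathcal N$. Its rank two contractions are dual to the restrictions of $\mathcal N$ to $(D+2)$-sets. We therefore obtain an extension of $\mathcal N^*$ by $g$. Let $\mathcal M$ be its dual.

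The restriction of $\mathcal M$ to $E'\cup\{e,g\}$ is determined by the signs assigned to circuits inside $E'\cup e$. A disputed subset of $E'\cup e$ has at least $D$ elements in $E'$, so its patch is $E'$. ∎

### 4.2. Isolating tetrahedra

Let $K$ be a pure three-dimensional complex. Suppose each element of $E$ is either a *wall* or is *labeled* by one vertex of $K$. For each tetrahedron $\tau$, fix a set $S_\tau\subseteq E$ consisting of some walls and one element with label $i$ for each $i\in\tau$. Put
$$P_\tau=\{x\mid h_e(x)\ge0\text{ for all }e\in S_\tau\}.$$
An arrangement *isolates* $\tau$ if:

- **(I1)** $P_\tau$ is bounded with nonempty interior, and the four labeled functions of $S_\tau$ have no common zero on it.
- **(I2)** Every function outside $S_\tau$ that is a wall, or has its label in $\tau$, is positive on $P_\tau$.
- **(I3)** For each label not in $\tau$, some function with that label is negative on $P_\tau$.

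These conditions survive small perturbations of the functions. A patchwork *supports* $K$ if each $S_\tau$ lies in a patch whose arrangement isolates $\tau$.

**Lemma 4.3.** *If a patchwork supports $K$, then its oriented matroid has a convex cover whose nerve has every tetrahedron of $K$ as a facet.*

*Proof.* Let $\mathcal X$ be the set of covectors positive on $g$ and on all walls. Let $U_i\subseteq\mathcal X$ consist of those positive on all elements labeled $i$. For each $Y\in\mathcal X$ lying in no $U_i$, add the set $\mathcal X(Y)$. This gives a convex cover of $\mathcal X$.

Fix a tetrahedron $\tau$, and let $Y$ be any covector that is positive on $g$ and nonnegative on $S_\tau$. By Lemma 4.2, for every $e$ the restriction of $Y$ to $S_\tau\cup e$ is the sign vector of a point of $P_\tau$. So $Y$ has the signs prescribed by (I2) and (I3), and it is positive on at least one labeled element of $S_\tau$.

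By (I1), some such $Y$ is positive on all of $S_\tau$. Then (I2) gives $U_\tau\neq\varnothing$. By (I3), $U_\tau$ misses each $U_i$ with $i\notin\tau$. Finally, suppose an added set $\mathcal X(Y)$ meets $U_\tau$. Then $Y$ is nonnegative on $S_\tau$, so $Y\in U_i$ for some $i\in\tau$, a contradiction. ∎

### 4.3. Four tetrahedra

Consider the tetrahedra $1234$, $1235$, $2345$, $2456$, and the following points and vectors of $\mathbb R^3$:
$$p_{1234}=(12,3,3),\quad p_{1235}=(10,-1,3),\quad p_{2345}=(8,1,2),\quad p_{2456}=(5,0,1),$$
$$a=(0,0,1),\qquad b=(10,10,1),\qquad c=(0,-10,1).$$
For each tetrahedron $\sigma$ and each $i\in\sigma$, the table defines a linear form $\ell=\ell_{\sigma,i}$. Put $h(x)=h_{\sigma,i}(x)=\ell_{\sigma,i}(x-p_\sigma)$.

| $\sigma$ | $i$ | $\ell$ | $h(p_{1234})$ | $h(p_{1235})$ | $h(p_{2345})$ | $h(p_{2456})$ | $h(0)$ | $\ell(a)$ | $\ell(b)$ | $\ell(c)$ |
|---|---|---|---|---|---|---|---|---|---|---|
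| 1234 | 1 | (1, −1, 7) | 0 | 2 | −9 | −18 | −30 | 7 | 7 | 17 |
| | 2 | (5, −3, −15) | 0 | 2 | 1 | 4 | −6 | −15 | 5 | 15 |
| | 3 | (1, −3, 1) | 0 | 10 | 1 | 0 | −6 | 1 | −19 | 31 |
| | 4 | (−7, 7, 7) | 0 | −14 | 7 | 14 | 42 | 7 | 7 | −63 |
| 1235 | 1 | (3, −1, 1) | 2 | 0 | −9 | −18 | −34 | 1 | 21 | 11 |
| | 2 | (3, −1, −9) | 2 | 0 | 1 | 2 | −4 | −9 | 11 | 1 |
| | 3 | (1, 2, 1) | 10 | 0 | 1 | −5 | −11 | 1 | 31 | −19 |
| | 5 | (−7, 0, 7) | −14 | 0 | 7 | 21 | 49 | 7 | −63 | 7 |
| 2345 | 2 | (4, −2, −11) | 1 | 1 | 0 | 1 | −8 | −11 | 9 | 9 |
| | 3 | (1, −2, 3) | 3 | 9 | 0 | −4 | −12 | 3 | −7 | 23 |
| | 4 | (−2, 4, 1) | 1 | −11 | 0 | 1 | 10 | 1 | 21 | −39 |
| | 5 | (−3, 0, 7) | −5 | 1 | 0 | 2 | 10 | 7 | −23 | 7 |
| 2456 | 2 | (1, −1, 1) | 6 | 8 | 3 | 0 | −6 | 1 | 1 | 11 |
| | 4 | (−1, 1, 3) | 2 | 0 | 1 | 0 | 2 | 3 | 3 | −7 |
| | 5 | (−1, 0, 4) | 1 | 3 | 1 | 0 | 1 | 4 | −6 | 4 |
| | 6 | (1, 0, −8) | −9 | −11 | −5 | 0 | 3 | −8 | 2 | −8 |

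For each $\sigma$, the four forms have rank three and sum to zero. We also read off the following.

- **(G1)** If $i\in\sigma\cap\tau$ and $\sigma\ne\tau$, then $h_{\sigma,i}(p_\tau)>0$. If $i\in[6]\setminus\tau$, then $h_{\sigma,i}(p_\tau)<0$ for some $\sigma$.
- **(G2)** The first coefficient of $\ell_{\sigma,i}$ is positive for $i\le3$ and negative for $i=5$.
- **(G3)** The second coefficient is negative for $i=2$, and for $\sigma=1234$ with $i\le3$. It is positive for $i=4$. For $i=5,6$ it is zero, and $h_{\sigma,i}(0)>0$.
- **(G4)** The form $\ell_{\sigma,i}$ is positive on $a$ for $i\in\{1,3,4,5\}$, on $b$ for $i\in\{1,2,4,6\}$, and on $c$ for $i\in\{1,2,5\}$.

### 4.4. Closing the cycle

Let $\Gamma$ be the complex on $\mathbb Z/9$ generated by these four tetrahedra and their translates by $3$ and $6$. Up to these translations, its free triangles are
$$134,\ 135,\ 345,\ 458,\qquad 124,\ 246,\qquad 256,$$
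where $458$ is a translate of $125$.

We will use Rado's theorem [Rad] in the following form. Generic vectors, one from each of several subspaces, are independent if any $k$ of the subspaces span a space of dimension at least $k$.

**Proposition 4.4.** *There are a patchwork in $\mathbb R^9$ supporting $\Gamma$ and a basis $r_1,\dots,r_9$ with the following properties.*

1. *The linear part of every wall is positive on every $r_k$.*
2. *For each free triangle $\rho$ of $\Gamma$, there is an $r_k$ on which all functions with label in $\rho$ have positive linear part.*

*Proof.* **Step 1: The functions.** Take indices $j$ modulo $3$. Write $\mathbb R^9=\mathbb R^2\times\mathbb R^7$, and fix a triangle $o_0,o_1,o_2$ in $\mathbb R^2\times0$. Name the standard basis of $\mathbb R^7$ as $f_*,f_0,f_1,f_2,f'_0,f'_1,f'_2$. Its seven coordinate functions form the set $W$ of walls. Define linear maps $\pi_j:\mathbb R^9\to\mathbb R^3$ by
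$$o_{j-1}-o_j\mapsto(1,0,0),\qquad o_{j+1}-o_j\mapsto(0,1,0),$$
$$f_*,\,f_j,\,f'_{j-1},\,f'_{j+1}\mapsto a,\qquad f_{j+1},\,f'_j\mapsto b,\qquad f_{j-1}\mapsto c.$$

Let $G_j$ be the set of sixteen triples $e=(j,\sigma,i)$, and give $e$ the label $i+3j$. For a small $\kappa>0$ and scales $\lambda_0,\lambda_1,\lambda_2$, define
$$H_e(x)=L_e(x-o_j)+\lambda_j\beta_e,\qquad L_e=\ell_{\sigma,i}\circ\pi_j,\qquad\beta_e=h_{\sigma,i}(0)+\kappa. \tag{1}$$
Let $Z_j\subseteq G_j$ consist of the triples with $i\in\{5,6\}$. By (G3),
$$L_e(o_{j+1}-o_j)=0\qquad\text{for }e\in Z_j. \tag{2}$$

For $\tau=\sigma+3j$, let $S_\tau$ consist of $W$ and the four triples $(j,\sigma,i)$. Then $P_\tau=o_j+\lambda_jQ_\tau$, where $Q_\tau$ is the set on which the walls and the four functions $L_e+\beta_e$ are nonnegative.

**Step 2: Their signs.** For small $\kappa$, the following hold for each $j$ and each $\tau=\sigma+3j$.

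(a) The set $Q_\tau$ and its four functions satisfy (I1).

(b) On $Q_\tau$, the function $L_e+\beta_e$ is positive for all $e\in G_j\setminus S_\tau$ with label in $\tau$. For each other label occurring in $G_j$, it is negative for some $e\in G_j$ with that label.

(c) Let $e\in G_k$, with $k\ne j$, have a label that occurs in $G_j$. Then either $L_e(o_j-o_k)>0$, or $e\in Z_{j-1}$ and $\beta_e>0$.

(d) Each label not occurring in $G_j$ belongs to some $e\in G_{j-1}$ with $L_e(o_j-o_{j-1})<0$.

(e) The form $L_e$ is positive on $f_j$ if the label of $e$ is in $\{1,3,4,5,8\}+3j$, and on $f_j'$ if it is in $\{1,2,4,6\}+3j$. It is positive on $o_j-o_{j+1}$ if the label is in $\{2,5,6\}+3j$ and $e\notin Z_j$.

For (a), note that $\pi_j(Q_\tau)$ lies within distance $O(\kappa)$ of $p_\sigma$. The third coordinate of $\pi_j$ is the sum of the walls, and $\pi_j$ is injective on $\mathbb R^2\times0$. So $Q_\tau$ is bounded. Since $p_\sigma$ has positive third coordinate, it has a preimage at which all walls are positive, and this is an interior point. The four functions sum to $4\kappa$, so they have no common zero.

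Statement (b) follows from (G1). Statements (c) and (d) follow from (G2) and (G3).

For (e), take $j=0$ by symmetry. By (G2)–(G4), the forms are positive for the following labels.

| Vector | Images under $\pi_0,\pi_1,\pi_2$ | Labels in $G_0$ | Labels in $G_1$ | Labels in $G_2$ |
|---|---|---|---|---|
| $f_0$ | $a,\ c,\ b$ | 1, 3, 4, 5 | 4, 5, 8 | 7, 8, 1, 3 |
| $f'_0$ | $b,\ a,\ a$ | 1, 2, 4, 6 | 4, 6, 7, 8 | 7, 9, 1, 2 |
| $o_0-o_1$ | $(0,-1,0),\ (1,0,0),\ (-1,1,0)$ | 2 | 4, 5, 6 | 2 |

Each label occurs in exactly two of the sets $G_k$, so (e) follows.

Now perturb all $L_e$ and $\beta_e$ generically subject to (2), keeping (a)–(e).

**Step 3: Three arrangements.** Let $\mathcal A_j$ consist of the walls and the functions $H_e$, with $\lambda_j=\eta\delta$ and the other two scales equal to $\delta$. Assign to it the patch
$$E_j=W\cup G_j\cup Z_{j-1}.$$
Note that $E_j\cap E_{j+1}=W\cup Z_j$.

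Let $\tau=\sigma+3j$ and $\xi\in Q_\tau$. For $e\in G_k$ with $k\ne j$, we have in $\mathcal A_j$
$$H_e(o_j+\eta\delta\xi)=L_e(o_j-o_k)+\delta\bigl(\beta_e+\eta L_e(\xi)\bigr).$$
Choose $\eta>0$ small, and then $\delta>0$ small. By (2) and (a)–(d), the arrangement $\mathcal A_j$ isolates $\tau$.

**Step 4: Disputed sets.** Let $B$ be a set of ten functions. We show that three kinds of $B$ are not disputed.

*First kind: $B\subseteq W\cup G_j$ for some $j$.* Placing the origin at $o_j$ shows that the determinant is $\lambda_j$ times a number independent of the scales. This holds for any values of the $L_e$ and $\beta_e$.

*Second kind: $B$ is not of the first kind, and has nine elements in some $W\cup Z_j$.* By genericity, these nine form a basis of the affine functions that are constant in the direction $o_{j+1}-o_j$. The tenth is not constant in this direction. So the determinant is nonzero and does not depend on the constant term of the tenth function. It is therefore $\lambda_j$ times a fixed nonzero number.

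*Third kind: $B$ lies in no $E_j$, and has at most eight elements in each $W\cup Z_j$.* Set all scales to zero. The functions of $Z_j$ are then generic among those vanishing on the line $o_jo_{j+1}$. The other functions of $G_j$ are generic among those vanishing at $o_j$. These spaces have dimensions $8$ and $9$, and contain the walls. To each wall we associate its own span.

Consider a subset of $B$ that does not consist only of walls. Its spaces span dimension $8$ only if it lies in some $W\cup Z_j$. They span dimension $9$ only if it lies in some $E_j$, and otherwise they span dimension $10$. By Rado's theorem, the determinant of $B$ is nonzero at scale zero. So for small $\delta$ it has the same sign in all three arrangements.

Every remaining $B$ lies in one patch and has at most eight elements in each other patch.

**Step 5: A final perturbation.** Fix $\eta$ and $\delta$. Perturb the $L_e$ and $\beta_e$ once more, dropping (2) but keeping the formula for $H_e$ in (1). Do this so that the three arrangements are generic, and so that $L_e(o_j-o_{j+1})>0$ for $e\in Z_j$.

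A small enough perturbation preserves isolation, the inequalities in (e), and the signs of determinants of the second and third kinds. Sets of the first kind are never disputed. Hence (P) holds, and we have a patchwork supporting $\Gamma$.

Let $\mathbf 1$ be the sum of the standard basis of $\mathbb R^7$. For small $\varepsilon>0$, let $r_1,\dots,r_9$ be the vectors
$$f_j+\varepsilon\mathbf 1,\qquad f'_j+\varepsilon\mathbf 1,\qquad o_j-o_{j+1}+\varepsilon\mathbf 1\qquad(j=0,1,2).$$
The last three sum to $3\varepsilon\mathbf 1$, so the nine vectors span $\mathbb R^9$. Property 1 is clear. Property 2 follows from (e), which now holds without the exception for $Z_j$. ∎

### 4.5. Reflecting in a cube

*Proof of Theorem 3.* Take the patchwork of Proposition 4.4, in linear coordinates that make $r_1,\dots,r_9$ the standard basis. Write its functions, including the walls, as $H_e=L_e+H_e(0)$. Only the constant term depends on the arrangement.

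For each label $i$, let $I(i)$ be the set of $k$ such that $L_e(r_k)>0$ for all $e$ labeled $i$. Since $P_\tau$ is bounded, property 1 gives
$$\bigcap_{i\in\tau}I(i)=\varnothing\qquad\text{for every tetrahedron }\tau\text{ of }\Gamma. \tag{3}$$

*The complex.* For $z\in\{0,1\}^9$, let $F_i(z)$ be the set of $z'\in\{0,1\}^9$ that agree with $z$ outside $I(i)$. For each face $\rho$ of $\Gamma$, put
$$\rho_z=\{(i,F_i(z))\mid i\in\rho\}.$$
Let $K$ be the complex formed by all the $\rho_z$. By (3), the tetrahedra $\tau_z$ are distinct for distinct pairs $(\tau,z)$.

If a triangle $\rho$ lies in two tetrahedra of $\Gamma$, then $\rho_z$ lies in two tetrahedra of $K$. If $\rho$ lies only in $\tau$, property 2 gives some $k\in\bigcap_{i\in\rho}I(i)$. Let $z'$ differ from $z$ only in coordinate $k$. Then $\rho_z=\rho_{z'}$ lies in both $\tau_z$ and $\tau_{z'}$. So each triangle of $K$ lies in at least two tetrahedra.

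*The arrangements.* Let $\varphi_z$ replace $x_k$ by $1-x_k$ whenever $z_k=1$, so that $\varphi_z(z)=0$. For small $\nu>0$, place a copy of the patchwork at each $z$:
$$H_{e,z}(x)=L_e(\varphi_z(x))+\nu H_e(0).$$
Copies of walls are walls. If $e$ has label $i$, give $(e,z)$ the label $(i,F_i(z))$.

For each label $(i,F)$, add one more function with that label, the same in all three arrangements:
$$\tfrac12-\sum_{k\notin I(i)}\varphi_z(x)_k,\qquad\text{where }z\in F.$$
It is positive on $F$ and negative at the other vertices of the cube. The patches, their assignments, and the sets $S_{\tau_z}$ are copies of the old ones.

Perturb the added functions generically. Also perturb the linear part of each $H_{e,z}$ generically, in the same way in all three arrangements, keeping its value at $z$. After rescaling about $z$, this is a perturbation of the original patchwork that does not depend on $\nu$. We may thus assume that isolation and all determinant signs within each copy are preserved.

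At $\nu=0$, the functions of the copy at $z$ are generic among those vanishing at $z$. By Rado's theorem, any ten functions that do not all belong to one copy are independent. So for small $\nu$ the three arrangements are generic, and each disputed set lies in a single copy. Hence (P) holds.

*Isolation.* As $\nu\to0$, the polytope $P_{\tau_z}$ shrinks to $z$. Condition (I1), and the required signs of functions in the copy at $z$, are inherited. For $z'\ne z$, the value of $H_{e,z'}$ at $z$ is close to
$$\sum_{k:\ z_k\ne z'_k}L_e(r_k).$$
This is positive if $e$ is a wall. It is also positive if $e$ has label $i$ and $z'\in F_i(z)$. The added functions with labels in $\tau_z$ are positive at $z$ as well, so (I2) holds.

For (I3), take a label $(i,F)\notin\tau_z$. If $z\notin F$, use its added function. If $z\in F$, then $i\notin\tau$, and the copy at $z$ supplies the function.

Thus the new patchwork supports $K$. By Lemmas 4.2 and 4.3, an oriented matroid of rank $10$ has a convex cover whose nerve $\Delta$ has the tetrahedra of $K$ as facets. By Lemma 4.1, no triangulation of $|\Delta|$ is collapsible. Lemma 2.1 gives the required code. ∎

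**Corollary 4.5.** *The code of Theorem 3 is not convex, and every oriented matroid above it is non-Euclidean. Moreover, a minor of a locally great code need not be locally great.*

*Proof.* Combine Theorem 3 with [CFS, Theorem 5.10], Theorem 2, and Theorem 1, respectively. ∎

## 5. The dunce hat is not a link below an oriented matroid

For convex sets in $\mathbb R^d$, Jeffs and Novik split the nerve along a hyperplane separating two disjoint intersections [JN, Theorem 5.1]. An oriented matroid need not contain such a hyperplane, so we use a minimal cover instead.

*Proof of Theorem 4.* By Lemma 2.1, the link $\Delta$ is the nerve of a convex cover $\{U_i\}$. Choose this cover so that its union $\mathcal X$ is minimal under inclusion. Every nonempty convex set contains a tope. So if $\mathcal X$ contains only one tope, then $\Delta$ is a simplex.

Otherwise, some $e$ separates two topes of $\mathcal X$. Let $\Delta^+$, $\Delta^-$, and $\Delta^0$ be the nerves obtained by restricting the cover to covectors with the corresponding sign at $e$. The first two come from convex covers in $\mathcal M$, and the third from one in $\mathcal M/e$. So all three are contractible. By minimality, $\Delta^+$ and $\Delta^-$ are proper subcomplexes. Their union is $\Delta$, since each nonempty $U_\tau$ contains a tope.

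If $U_\tau$ contains covectors with both signs at $e$, elimination gives one that vanishes at $e$. Conversely, suppose $Y\in U_\tau$ vanishes at $e$. For any tope $T$, the covectors $Y\circ T$ and $Y\circ(-T)$ lie in $U_\tau$ and have opposite signs at $e$. Hence $\Delta^+\cap\Delta^-=\Delta^0$.

Ancel and Sparks proved that the dunce hat is not a union of two proper subpolyhedra with finite first homology groups [AS]. This gives the last assertion. ∎

For example, take the cone over a triangulated dunce hat, and remove the apex from its list of faces. This code has only contractible links at missing codewords, but is not convex [CFS, Section 5]. By Theorem 4, it lies below no oriented matroid. So contractible, non-collapsible links occur in non-convex codes of both kinds.

## 6. Open questions

Our results do not characterize the links that occur below oriented matroids. By Theorems 2 and 3, the least rank admitting a non-collapsible link is between $4$ and $10$.

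**Question 6.1.** Is there a non-collapsible link below an oriented matroid of rank four?

Our obstruction to collapsing is three-dimensional, and Theorem 4 excludes only some two-dimensional complexes.

**Question 6.2.** Is every two-dimensional link below an oriented matroid collapsible? In particular, does Bing's house occur?

Finally, we ask for a converse to Theorem 2.

**Question 6.3.** Can a non-collapsible link be obtained from every non-Euclidean oriented matroid, if one may first take direct sums, duals, minors, and lexicographic extensions?
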